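\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Greedy Frank-Wolfe for Sparse PCA: A Well-Conditioned Instance That Is Slow under Every Schedule of Nonnegative Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akta\c{s} and Kroer proved that the greedy Frank-Wolfe algorithm for sparse principal component analysis converges once a diagonal shift makes the objective strongly convex. They asked for explicit constants in the rate. We show that in exact arithmetic the worst-case constants are enormous, however the shift is tuned. We construct an $n\times n$ matrix with $O(n)$-bit entries and condition number below $3$, together with an open set of starting points. For every schedule of nonnegative shifts, the objective stays near half of its optimal value for $2^{2^{\Omega(n)}}$ iterations. For every bounded schedule it then rises to almost the optimal value. The bound covers projected gradient ascent with arbitrary positive step sizes. We also prove a matching upper bound $2^{2^{O(n)}}$ for a constant shift, positive definite data of polynomial bit length, and a fixed order for breaking ties.
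\end{abstract}

\section{Introduction}

Our subject is the sparse principal component analysis (PCA) model
\begin{equation}\label{eq:model}
\begin{array}{ll}
\underset{x}{\max} & x^TAx\\
\text{st.} & x\in\setX=\{x\in\RR^n:\|x\|_2=1,\ \|x\|_0\le k\},
\end{array}
\end{equation}
and the greedy Frank-Wolfe (GFW) iteration with shifts $\sigma_t$,
\begin{equation}\label{eq:gfw}
x_{t+1}\in\argmax\{x_t^T(A+\sigma_tI)x: x\in\setX\}.
\end{equation}

\begin{assumption}
Unless stated otherwise:
\begin{enumerate}
\item $A$ is symmetric, $\sigma_t\ge0$, and $A+\sigma_tI$ is positive definite.
\item The iteration is carried out in exact arithmetic.
\end{enumerate}
\end{assumption}

The shifts may depend on the data and on the iterates in any way. The Euclidean projection of $x_t+2\alpha_tAx_t$ onto $\setX$ is the step \eqref{eq:gfw} with $\sigma_t=1/(2\alpha_t)$. Hence \eqref{eq:gfw} includes projected gradient ascent under every rule for choosing step sizes $\alpha_t>0$.

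With a constant shift, \eqref{eq:gfw} is the conditional gradient scheme of Luss and Teboulle \cite{LT} and the truncated power method of Yuan and Zhang \cite{YZ}; see also \cite{JNRS}. Akta\c{s} and Kroer \cite{AK} used the Kurdyka-\L{}ojasiewicz (KL) inequality to prove that its iterates converge. The KL exponent of \eqref{eq:model} is $1/2$ by a result of Wu, Pan and Bi \cite{WPB}, recently extended in \cite{CPQ}. The rate in \cite{AK} is therefore linear:
\begin{equation}\label{eq:rate}
\|x_t-\bar x\|\le\omega\tau^t\qquad\text{for some }\omega\ge1,\ \tau\in(0,1).
\end{equation}
The conclusion of \cite{AK} asks for explicit bounds on such constants. Its experiments, on the Max-Cut relaxation, also show that speed depends strongly on the shift. One might hope that good conditioning, or a well-chosen shift, keeps the constants moderate.

Existing guarantees for this method assume that the matrix is close to one with a sparse leading eigenvector, and use a good initial point or restarts \cite{YZ,KSTZ}. Iakovidis and Pensia \cite{IP} gave a matrix on which the restarted method never reaches half of the optimal value. That is a failure of approximation, and it does not address how long a run takes to approach its own limit. Exponential running times are known for other methods. Binary counters produce them for symmetric threshold networks \cite{Orp} and for $k$-means \cite{Vat}. Du et al.\ \cite{Du} obtained them for gradient descent from a chain of saddle points with geometrically growing escape times. We use both ideas. We know of no published superexponential lower bound for \eqref{eq:gfw}, and of no general upper bound on $\omega$.

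Our main contribution is a single instance that is slow for all schedules at once (Theorem \ref{thm:lower}). Its matrix is within $2^{-n}$ of $I+ee^T$, where $e$ is a coordinate vector, and $k$ is about $3n/5$. From a specially chosen open set of starting points, every run stays orthogonal to $e$ for $2^{2^{\Omega(n)}}$ iterations. Every run with bounded shifts nevertheless ends up within $2^{-n}$ of $e$.

Good conditioning is the obstacle to such a construction. It forces $\sum_t\|x_{t+1}-x_t\|^2=O(1)$, so a counter cannot be stored in coordinates of comparable size. We store it in exact sparse eigenvectors, which the run repeatedly excites and removes at widely separated scales.

Our second result shows that the worst case is no larger for a constant shift (Theorem \ref{thm:upper}). For integer data and a fixed order for breaking ties, we bound $\omega$, $\tau$ and the time at which the support stops changing. No nondegeneracy assumption is needed.

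Section \ref{sec:review} recalls the known convergence results. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} proves the upper bound. Norms are Euclidean or spectral. For an index set $S$, the matrix $P_S$ sets the coordinates outside $S$ to zero.

\section{Review of Existing Results}\label{sec:review}

\subsection{Greedy Frank-Wolfe for Sparse PCA}

To maximize a convex function $g$ over a compact set, GFW moves from $x_t$ to a maximizer of $\nabla g(x_t)^Tx$. For $g(x)=x^TQx$ with $Q=A+\sigma I$, the step over $\setX$ has the closed form \cite{LT}
\begin{equation}\label{eq:trunc}
x_{t+1}=\frac{P_{S_{t+1}}Qx_t}{\|P_{S_{t+1}}Qx_t\|},
\end{equation}
where $S_{t+1}$ indexes $k$ entries of $Qx_t$ of largest absolute value. The step is invariant under positive scaling of $Q$ or $x_t$, so we omit the normalization in the proofs.

\subsection{Convergence under the KL Property}

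\begin{theorem}[Convergence of GFW {\cite[Theorems 3.2 and 3.3]{AK}}]
Let $g$ be strongly convex with Lipschitz gradient, and let $\setX$ be nonempty and compact. If the sum of $-g$ and the indicator function of $\setX$ has the KL property, then every GFW sequence converges to a critical point $\bar x$. If the KL exponent is $1/2$, then \eqref{eq:rate} holds.
\end{theorem}

The right-hand side of \eqref{eq:rate} drops below $1$ only after $\ln\omega/\ln(1/\tau)$ iterations. We determine the worst-case size of this number. Our proofs do not depend on the theorem above.

\section{A Lower Bound for GFW under Arbitrary Shifts}\label{sec:lower}

\subsection{The Instance}

Fix $m\ge3$, and put $n=5m+3$ and $k=3m+3$. For $1\le j\le m$ define
\[
\lambda_j=100^j,\qquad \ep=\lambda_m^{-C_0},\qquad \beta_j=\ep/\lambda_j^2,\qquad L=\ep^{-40},\qquad \bar\eta=L^{-10},
\]
where $C_0$ is a sufficiently large absolute integer. We write $X\lesssim Y$ if $X\le\lambda_m^{C}Y$ for an absolute constant $C$ independent of $C_0$. A spare factor $\ep$ therefore absorbs every factor hidden in $\lesssim$.

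We use the same letter for a coordinate and its value. There are three special coordinates $h,u,s_0$, and five coordinates $b_j,p_j,r_j,s_j,s_j'$ on each \emph{level} $j$. We call $s_0$ and all $s_j,s_j'$ \emph{sensors}. Define the linear forms
\begin{gather*}
d_j=b_j-p_j,\qquad a_j=p_j-r_j,\qquad v_j=b_j+p_j+r_j=d_j+2a_j+3r_j,\\
c=s_0+\frac{u}{L+2},\qquad w=u-\frac{s_0}{L+2},\qquad \ell_0=2\ep^{-2}\sum_{i>1}a_i+\ep^2h.
\end{gather*}
Each sensor $s$ has its own linear form $\ell_s$:
\begin{gather*}
\ell_{s_0}=\ell_0-u,\qquad \ell_{s_1}=\ep^{-2}\sum_{i>1}a_i+\ep^2\Big(h-\frac{d_1}{\beta_1}\Big),\\
\ell_s=\ep^{-2}\sum_{i>j}a_i+\ep^2h-a_j\quad\text{for every other sensor $s$, where $j$ is its level.}
\end{gather*}
Let $B$ be the symmetric matrix given by
\begin{align*}
\tfrac12x^TBx={}&\tfrac12h^2+\sum_{j}\Big[\lambda_j(b_jp_j+b_jr_j+p_jr_j)+\beta_jh(2d_j+a_j)+\ep^5ha_j\Big]\\
&+\sum_{s\ne s_0}\Big[s\,\ell_s-\tfrac L2s^2\Big]+c\,\ell_0-\tfrac{L+2}{2}c^2+s_0^2+u^2.
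\end{align*}
Then $\|B\|\le2L$. With $e$ the coordinate vector of $r_m$, the instance is
\[
A=I+ee^T+\bar\eta B.
\]

As long as $r_m=0$, a GFW step keeps $k$ entries of largest absolute value in
\[
y=x+\eta f,\qquad f=Bx,\qquad \eta=\frac{\bar\eta}{1+\sigma_t}\in(0,\bar\eta].
\]
We call the entries of $f$ \emph{forces} and those of $y$ \emph{scores}. The step takes \emph{time} $\eta$. If it changes a quantity $\xi$ to $\xi^+$, we write $\dot\xi=(\xi^+-\xi)/\eta$. A coordinate is \emph{active} if it is nonzero, and it \emph{stays} if it is active and selected again. Level $j$ is \emph{full} if its active coordinates are $b_j,p_j,r_j$, and \emph{empty} if they are $b_j,s_j,s_j'$.

The mechanism is as follows. Full and empty levels encode bits, and sensors hold the vacant places in the support. On a full level, $v_j$ is the coefficient of an exact eigenvector of $B$. It grows quickly but exerts no force on other coordinates. If $p_j$ is active and $r_j$ is not, the level instead pulls $h$ along. Then $h$ overtakes the lower levels and empties them, which is a binary carry. During the carry $h$ also outruns $w$, the coefficient of another exact eigenvector. The next carry cannot start until $w$ catches up. Meanwhile the full levels get further ahead, so each wait lengthens the next one.

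\subsection{One-Step Estimates}

We will show that the following bounds hold, for all levels $i$ and sensors $s$, until $r_m$ enters the support:
\begin{equation}\label{eq:S}
\begin{gathered}
x\ge0,\qquad w>0,\qquad L^{-3}h\le u\le\ep^{-4}h,\qquad Ls\le\ep^{-4}h,\\
b_i\ge\ep^2h,\qquad 0\le d_i\le5\beta_ih,\qquad 0\le a_i\le\lambda_ih/\beta_i.
\end{gathered}
\end{equation}
Write $X\approx Y$ if $|X-Y|\le\ep^7h$. Under \eqref{eq:S}, the sensors and $c$ are at most $2\ep^{36}h$, so
\begin{equation}\label{eq:forces}
\begin{aligned}
f_h&\approx h+\textstyle\sum_i\big(\beta_i(2d_i+a_i)+\ep^5a_i\big),& f_u&\approx2u,\\
f_{b_i}&\approx\lambda_i(p_i+r_i)+2\beta_ih,\\
f_{p_i}&\approx\lambda_i(b_i+r_i)-\beta_ih+\ep^5h,\\
f_{r_i}&\approx\lambda_i(b_i+p_i)-\beta_ih-\ep^5h.
\end{aligned}
\end{equation}
In particular, $|f_{p_i}|,|f_{r_i}|\le6\ep h/\lambda_i$ on an empty level. The following identities are exact:
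\begin{equation}\label{eq:exact}
f_s=\ell_s-Ls,\qquad f_{b_i}+f_{p_i}+f_{r_i}=2\lambda_iv_i,\qquad f_u-\frac{f_{s_0}}{L+2}=2w.
\end{equation}

\begin{definition}
A coordinate is \emph{large} if it is at least $L^{-3}h$. An active sensor $s$ is \emph{locked} if $|f_s|\le\ep^8h$. An \emph{instant} is a time interval of length $\ep^{20}$, rounded up to whole steps.
\end{definition}

\begin{lemma}\label{lem:rules}
The following hold along any part of a run on which $r_m=0$ and \eqref{eq:S} is satisfied.
\begin{enumerate}
\item A large coordinate has a positive score, greater than the absolute score of every inactive coordinate, so it stays. Also $0.99h\le\dot h\lesssim h$.
\item We have $y_{b_i}>y_{p_i}>y_{r_i}$. Unless $p_i$ leaves, $\dot d_i\le3.1\beta_ih$. If $b_i,p_i,r_i$ are all selected, then $\dot v_i=2\lambda_iv_i$ and $\dot a_i\le-\lambda_ia_i+3\ep^5h$. If $s_0$ is selected, then $\dot w=2w$.
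\item While $v_i\ge\beta_ih/10$, we have $\lambda_iv_i/2\le f_{r_i}\le\lambda_iv_i$. In that case a large $r_i$ remains large, and an $r_i$ that stays for an instant becomes large.
\item Every sensor has $y_s\ge\eta\ell_s$. A sensor that stays for an instant becomes locked, and a locked sensor remains locked until it leaves. A locked sensor has $\ell_s\ge-\ep^8h$, and it is large unless $\ell_s\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p_i$ or $r_i$ is inactive, then $r_i=0$ and $v_i\lesssim h/\ep$. Moreover $\ell_0\lesssim\ep^{-3}h$, and $|\ell_s|\lesssim\ep^{-3}h$ for $s\neq s_0$. Thus inactive coordinates have absolute force at most $2\ep^{-4}h$, and all forces are at least $-3\ep^{-4}h$. Since $\eta\le L^{-10}$, large coordinates stay. This applies to $h$, $u$ and every $b_i$. Part 1 now follows from \eqref{eq:forces}.

Part 2 follows from \eqref{eq:forces} and \eqref{eq:exact}, because
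\[
f_{b_i}-f_{p_i}=-\lambda_id_i+(3\beta_i-\ep^5)h,\qquad f_{p_i}-f_{r_i}=-\lambda_ia_i+2\ep^5h
\]
up to errors of at most $2\ep^7h$. For part 3, use $b_i+p_i\ge2v_i/3$ and $\lambda_i\ge100$. The resulting force is at least $5\beta_ih$, while $\dot h\lesssim h$.

For part 4, $y_s=(1-\eta L)s+\eta\ell_s\ge\eta\ell_s$. Every discarded score is bounded in absolute value by the largest inactive absolute score, and hence by $2\eta\ep^{-4}h$. So $|\dot a_i|,|\dot d_i|,|\dot u|\lesssim\ep^{-4}h$ at every step, which gives $|\dot\ell_s|\le\ep^{-7}h$. A selected sensor satisfies $f_s^+=(1-\eta L)f_s+\eta\dot\ell_s$. Since $h$ increases and $L=\ep^{-40}$, this proves the two claims on locking. The last claim follows from $Ls=\ell_s-f_s$.
\end{proof}

Most of \eqref{eq:S} propagates automatically. The bounds on $w,d_i,a_i$ follow from parts 1 and 2, with the exceptions listed below. The bound on $b_i$ follows from $\dot b_i\ge\beta_ih\ge\ep^2\dot h$, and the bound on $s$ from the formula for $y_s$. When $s_0$ is locked, both bounds on $u$ follow from $u+Ls_0\approx\ell_0\ge\ep^2h$ and $u>s_0/(L+2)$. It remains to check that
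\begin{itemize}
\item all selected scores are positive;
\item the upper bound on $a_i$ holds when $p_i$ is selected and $r_i$ is not, and the upper bound on $d_i$ holds when $p_i$ leaves;
\item the bounds on $u$ hold when $s_0$ is not locked.
\end{itemize}
We do this below, by induction over the steps, together with the other estimates.

Two simple facts are used repeatedly. First, a nonpositive score satisfies $|y_i|\le\eta|f_i|$, since $x_i\ge0$. Second, we use the discrete Gr\"onwall inequality. Suppose $\xi,\nu\ge0$, $\dot\xi\le\mu\xi+\nu h$ and $\dot h\ge\rho h$, where $\rho>\mu$ and $|\mu|,|\rho|\lesssim1$. Then the excess of $\xi/h$ over $\nu/(\rho-\mu)$ decays exponentially in time, at rate at least $0.9(\rho-\mu)$. The reverse inequalities give the corresponding lower bound.

\subsection{One Increment of the Counter}

In this subsection the total time of the run is infinite. A run of finite total time goes through an initial part of the same evolution.

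\begin{definition}
A state is \emph{ready}, with \emph{depth} $D=\ln(h/w)$, if \eqref{eq:S} holds and:
\begin{enumerate}
\item every level is full or empty, level $1$ is full, level $m$ is empty, and $s_0$ is active;
\item all active coordinates are large, and all active sensors are locked;
\item $a_i\le\ep h$ and $v_i\ge\beta_ih/10$ on full levels, and $D\ge20\ln(1/\ep)$.
\end{enumerate}
\end{definition}

Fix a ready state of depth $D$, and let $j\ge2$ be its lowest empty level.

\begin{lemma}[Wait]\label{lem:wait}
The support changes after a finite time, which is at least $D/2$. The change replaces $s_0$ by $p_j$. Immediately afterwards,
\begin{equation}\label{eq:afterwait}
\begin{gathered}
a_i\le\ep^5h\ \text{ and }\ d_i\le4\beta_ih\ \text{ for all }i,\qquad v_i\ge e^{10D}h\ \text{ on full levels},\\
b_j\ge1.8\beta_jh,\qquad 0.9\ep^2h\le u\le1.1\ep^2h.
\end{gathered}
\end{equation}
\end{lemma}

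\begin{proof}
While the support is unchanged, $a_i\le\ep h$ persists, so $0.99h\le\dot h\le1.01h$. On full levels $\ln(v_i/h)$ grows at rate at least $100$, and the active coordinates remain large. The sensors of empty levels have $\ell_s\ge\ep^2h$, so they remain large too.

Only $s_0$ can cease to be large. This requires $u\approx\ell_0$, and hence $w\ge\ep^2h/2$. Since $\ln(w/h)$ grows at a rate between $0.9$ and $1.1$, it takes time at least $(D-3\ln(1/\ep))/1.1\ge D/2$.

From time $D/2\ge10\ln(1/\ep)$ on, the first line of \eqref{eq:afterwait} holds by Gr\"onwall's inequality. Likewise $1.9\beta_ih\le b_i\le2.1\beta_ih$ on empty levels. On these levels $f_{p_i}>f_{r_i}$, and both lie between $1.8\ep h/\lambda_i$ and $2.2\ep h/\lambda_i$. Inactive sensors have absolute force $\lesssim\ep^2h$. So $p_j$ has strictly the largest inactive absolute score, and its score is positive.

If $y_{s_0}\le0$, then $|y_{s_0}|\le\eta\ep^8h<y_{p_j}$. Thus $s_0$ remains positive until $p_j$ replaces it. This must happen, because otherwise $w/h\to\infty$, contradicting $\ell_{s_0}\ge-\ep^8h$. At that step $u\approx\ell_0$, which gives the bounds on $u$.
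\end{proof}

\begin{lemma}[Carry]\label{lem:carry}
After a further finite time $r_j$ enters the support. Immediately afterwards $s_0$ is active, the levels below $j$ are empty, level $j$ is full, and the higher levels have the same active coordinates as before. Moreover,
\begin{equation}\label{eq:aftercarry}
a_j\ge v_j/3,\quad a_i\le\ep^5h\ \ (i\ne j),\quad v_i\ge h\ \text{ on full levels},\quad w\le e^{-10D}h.
\end{equation}
Apart from $r_j$ and the sensors of levels $1,\dots,j-1$, all active coordinates are large and all active sensors are locked.
\end{lemma}

\begin{proof}
Let $h_0$ be the value of $h$ at the end of the wait, and let $G$ be the product of the factors $1+2\eta$ since then. Put $q=\beta_jv_j/\lambda_j$. We prove the estimates of Steps 1--4 together, by induction, until $r_j$ enters.

\emph{Step 1: growth of level $j$.} Here $b_j,p_j$ stay and $r_j=0$, so $v_j/2\le2d_j+a_j\le2v_j$. The other levels have $a_i\le\ep h$ by Step 2. Hence
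\[
\lambda_jv_j\le\dot v_j\le\lambda_jv_j+2\beta_jh,\qquad 0.99h+\tfrac12\lambda_jq\le\dot h\le2h+3\lambda_jq.
\]
It follows that $h-q/2$ and $v_j/G$ are nondecreasing, and that $(h-4q)/G$ is nonincreasing. With \eqref{eq:afterwait}, this gives
\begin{equation}\label{eq:growth}
q/2\le h\le4q+h_0G,\qquad v_j\ge1.8\beta_jh_0G,\qquad v_j\ge\beta_jh.
\end{equation}
In particular $a_j\le v_j/2\le\lambda_jh/\beta_j$, as \eqref{eq:S} requires. Also $\dot h\le7\lambda_jh$, so $v_i/h$ increases on full levels $i>j$. The sensors of empty levels $i>j$ have $\ell_s\ge\ep^2h$. Thus all active coordinates above level $j$ remain large.

\emph{Step 2: the lower levels.} Call a level $i<j$ \emph{overtaken} from the first time that $r_i$ is not large. On higher levels, and on lower levels not yet overtaken, $a_i\le\ep^5h$ and $d_i\le4\beta_ih$ persist. At the moment level $i$ is overtaken,
\[
e^{10D}h_0G\le v_i=d_i+2a_i+3r_i\le5\beta_ih\le h.
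\]
By \eqref{eq:growth} and the monotonicity of $q/G$, from then on
\begin{equation}\label{eq:dominant}
h_0G\le5e^{-10D}q,\qquad h\le5q\le\ep v_j,\qquad \dot h\ge\lambda_jh/10\ge10\lambda_ih.
\end{equation}
The selected part of $\{b_i,p_i,r_i\}$ is always $\{b_i\}$, $\{b_i,p_i\}$ or the whole set. In each case
\begin{equation}\label{eq:lower}
\dot v_i\le2\lambda_iv_i+3\beta_ih.
\end{equation}
So $v_i\le5\beta_ih$ persists on overtaken levels. This bounds $a_i$ and $d_i$ as required, and gives $|f_{p_i}|,|f_{r_i}|\le\ep h\le v_j$.

\emph{Step 3: the start of the carry.} By \eqref{eq:growth},
\[
\dot a_j=f_{p_j}\ge\lambda_jv_j/3\ge\ep h/(3\lambda_j).
\]
So $a_j/h$ increases past $\ep^2/2$ and then past $2\ep^2$ within time $\lesssim\ep$, and it never falls back below either value. Up to an instant after this period, $h\le1.1h_0$ and $\ep^2h/2\le u\le2\ep^2h$, and no level is overtaken.

No coordinate leaves while $a_j<\ep^2h/2$. Indeed, all active coordinates except possibly $p_j$ are then large. If $p_j$ is not large, the inactive sensors have absolute force $\lesssim\ep^2h$. In that case $r_j$ has the largest inactive absolute score, and $y_{p_j}>y_{r_j}>0$.

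\emph{Step 4: the ranking of the scores.} Now let $a_j\ge\ep^2h/2$. Then $v_j=d_j+2a_j\lesssim a_j/\ep$. We also have $w\le3\ep^2h_0G$. This holds by Step 3 until $s_0$ returns, and $w/G$ is constant afterwards. By \eqref{eq:growth}, $u\approx w\lesssim\ep v_j$, so $u\lesssim a_j$. Consequently $s_0$ and all sensors of levels $1,\dots,j-1$ satisfy
\[
\ell_s\ge\tfrac12\ep^{-2}a_j>\lambda_jv_j\ge f_{r_j}\ge\tfrac12\lambda_jv_j.
\]
Among them $\ell_{s_0}$ is strictly the largest, because of the factor $2$ in $\ell_0$.

Let $S^\star$ be the support described in the lemma. It has $k$ elements. Apart from these sensors and $r_j$, its members are large. So all scores on $S^\star$ are positive, and $y_{r_j}$ is strictly the smallest of them.

Outside $S^\star$, the coordinates $p_i,r_i$ of lower levels not yet overtaken are large. Every other coordinate outside $S^\star$ has absolute force at most $\lambda_jv_j/4$:
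\begin{itemize}
\item on an empty level $i>j$, the forces on $p_i,r_i$ are at most $6\ep h/\lambda_i\le0.06\lambda_jv_j$;
\item on an inactive sensor of a level $i\ge j$, the force is at most $a_j+2\ep^2h\le2v_j$;
\item the active sensors of level $j$ are locked;
\item overtaken levels were treated in Step 2.
\end{itemize}
If such a coordinate is inactive or has a nonpositive score, it ranks below all of $S^\star$. Therefore all selected scores are positive, and nothing outside $S^\star$ enters. Moreover, $r_j$ enters exactly when the support becomes $S^\star$.

The first change of support brings back $s_0$. It then stays, because $\eta\ell_{s_0}$ exceeds every other inactive absolute score. This change occurs by the time $a_j\ge2\ep^2h$. Indeed, then $\ell_{s_j}=\ell_{s_j'}\le-\ep^2h/2$, so both sensors of level $j$ have left. Step 3 therefore covers the whole period in which $s_0$ is not locked. This closes the induction.

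\emph{Step 5: termination.} Suppose that $r_j$ never enters. Then $q/G\to\infty$, so \eqref{eq:dominant} eventually holds. By \eqref{eq:lower}, eventually $\lambda_iv_i\le0.4\beta_ih$ for all $i<j$. Then $f_{p_i},f_{r_i}\le-\beta_ih/2$, so these coordinates cannot remain positive forever. Hence everything outside $S^\star$ leaves and $r_j$ enters, a contradiction.

Just before $r_j$ enters, level $1$ has been overtaken. So $v_j\ge h/\ep$ and $w\le3\ep^2h_0G\le30\ep^2e^{-10D}h$, by \eqref{eq:growth} and \eqref{eq:dominant}. These bounds give \eqref{eq:aftercarry} after the last step.
\end{proof}

We record a consequence of \eqref{eq:aftercarry}, which remains true with $a_j\ge v_j/4$ in place of $a_j\ge v_j/3$:
\begin{equation}\label{eq:fresh}
\begin{gathered}
\text{every inactive absolute force is at most }v_j,\qquad f_{r_j}\ge10v_j,\\
\ell_s\ge10v_j\ \text{ for the sensors of levels }1,\dots,j-1.
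\end{gathered}
\end{equation}

\begin{lemma}[Refilling level $1$]\label{lem:refill}
If $j<m$, the run next replaces $s_1$ by $p_1$, and then $s_1'$ by $r_1$. An instant later it is in a ready state of depth at least $2D$.
\end{lemma}

\begin{proof}
During the first instant \eqref{eq:fresh} holds, so every active coordinate stays. After that instant all of them are large, and all active sensors are locked.

Consider the following period of length at most $3\ln(1/\ep)$. We have $\dot h\le2h+3\beta_jv_j$ and $\dot h\le3\lambda_jh$. Hence $v_i\ge h$ persists on the full levels $i\ge j$. Also $w\le e^{-9D}h$, so $\ell_{s_0}\ge\ep^2h/2$. The sensors of empty levels, other than $s_1$, have $\ell_s\ge\ep^2h$. Thus only $s_1$ can be the first to leave.

If $s_1$ is not large, then $\ell_{s_1}\approx0$. Since $d_1=b_1\le5\beta_1h$, this implies
\[
b_1\ge0.99\beta_1h,\qquad \sum_{i>1}a_i\le5\ep^4h.
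\]
Then $f_{p_1},f_{r_1}\ge0.9\ep h/\lambda_1$, while all other inactive absolute forces are at most $0.06\ep h/\lambda_1$. As in Lemma \ref{lem:wait}, $s_1$ remains positive until $p_1$ replaces it.

This happens within time $2\ln(1/\ep)$. Otherwise $a_i\le\ep^5h$ for all $i$ from time $\ln(1/\ep)$ on. A bounded time later $b_1\ge1.5\beta_1h$, which gives $\ell_{s_1}\le-\ep^2h/3$. That is impossible for a locked sensor.

After $p_1$ enters, the displayed bounds and the bounds on the forces persist while $a_1\le8\ep^2h$. The coordinate $p_1$ stays, since $y_{p_1}>y_{r_1}$ and $r_1$ has the largest inactive absolute score. We have $\dot a_1\ge0.9\ep h/\lambda_1$ and $\ell_{s_1'}\le6\ep^2h-a_1$. So within time $\lesssim\ep$, and by the time $a_1$ reaches $7\ep^2h$, the locked sensor $s_1'$ is replaced by $r_1$. The force on $r_1$ exceeds all inactive absolute forces, so $r_1$ stays and is large an instant later. The state is now ready, with depth at least $9D$.
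\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound for every shift schedule]\label{thm:lower}
Let $m\ge3$, $n=5m+3$ and $k=3m+3$. The matrix $A$ satisfies $\|A-I-ee^T\|\le2^{-n}$ and $e^TAe=2$. Its entries are rational, with a common denominator of $O(n)$ bits.

There is a relatively open set $U\subset\setX$, containing the normalization of a vector of $O(n)$-bit integers, with the following property. Every run of \eqref{eq:gfw} from $U$, with any shifts $\sigma_t\ge0$ and any tie-breaking, satisfies:
\begin{enumerate}
\item $e^Tx_t=0$ and $x_t^TAx_t\le1+2^{-n}$ for all $t\le2^{2^{m-2}}$;
\item if $\sum_t1/(1+\sigma_t)=\infty$, then $\|x_t-e\|\le2^{-n}$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims on $A$ follow from $\bar\eta\|B\|\le\delta:=2L^{-9}$ and $\log L=O(n)$. Start from
\begin{gather*}
h=1,\qquad u=1/L,\qquad b_i=2\beta_i,\qquad p_1=\beta_1,\qquad r_1=\beta_1/2,\\
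s_0=s_i=s_i'=\ep^2/L\quad(i\ge2),
\end{gather*}
with all other coordinates zero. This state is ready, and so is every nearby vector with the same support. The support has exactly $k$ elements, so normalizing these vectors gives a relatively open set $U$.

Read levels $2,\dots,m$ as a binary number, with a full level as the digit $1$ and level $2$ as the lowest digit. The number starts at $0$. Each application of Lemmas \ref{lem:wait}--\ref{lem:refill} adds $1$ and at least doubles the depth. The coordinate $r_m$ remains zero until the carry at level $m$, which follows wait number $2^{m-2}$. The initial depth exceeds $4$, so this wait takes time more than $2^{2^{m-2}}$. Each iteration takes time at most $1$. This proves part 1.

For part 2 the total time is infinite, so the carry at level $m$ is completed. Write $x=ze+x'$ with $e^Tx'=0$, and put $\alpha=1/(1+\sigma_t)$. From now on the score of $z$ contains the extra term $\alpha z$.

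We first show that $z$ reaches $L^{-8}\|x'\|$. At the end of the carry, $\|x\|\le\ep^{-5}h$. By \eqref{eq:fresh}, each active coordinate is either large or has a force exceeding every inactive absolute force by at least $8h$. Over the next period of length $L^{-7}$, and while $z<L^{-8}\|x'\|$, the vector $x$ moves by at most $L^{-5}h$. The forces therefore change by at most $L^{-3}h$. So the support is unchanged and $\dot z\ge h$. Hence $z$ reaches $L^{-8}\|x'\|$ within this period.

Once $z\ge L^{-8}\|x'\|$, we have $\delta\|x\|\le z/4$. The score of $z$ is then at least $(1+\alpha/2)z$, and the inactive absolute scores are at most $z/4$. So $z$ stays, and $\theta=\|x'\|/z$ satisfies
\[
\theta^+\le\frac{(1+\alpha\delta)\theta+\alpha\delta}{1+\alpha/2}.
\]
This preserves $\theta\le L^8$. Since the factors $\alpha$ have infinite sum, it also gives $\limsup\theta\le3\delta<2^{-n}$. The normalized iterate is within distance $\theta$ of $e$.
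\end{proof}

We remark that appending isolated coordinates does not change the run. The bound $2^{2^{k/3-3}}$ therefore holds in every larger dimension. If one appended coordinate has diagonal entry zero, the matrix is singular and positive semidefinite. The nonnegative shifts are then exactly those that make the objective convex, so the theorem covers all convexifying shifts.

\section{Explicit Constants for a Constant Shift}\label{sec:upper}

The notation of Section \ref{sec:lower} is no longer in use. Let $n\ge2$, and let $Q=A+\sigma I$ be a positive definite integer matrix. Let $x_0=z_0/\|z_0\|$ for a nonzero integer vector $z_0$ with $\|z_0\|_0\le k$. Rational data reduce to this case by scaling. Suppose that the entries of $Q$ and $z_0$ are at most $H$ in absolute value, and put $R=nH$. Ties in \eqref{eq:trunc} are broken in favor of the smaller index. The vectors $z_{t+1}=P_{S_{t+1}}Qz_t$ are integral, and $\|z_t\|\le R^{t+1}$.

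The difficulty comes from eigenvectors of $Q$ with fewer than $k$ nonzero entries. Near them the support can change under arbitrarily small steps, so the KL inequality alone does not bound the number of changes. We project out these eigenvectors and apply the inequality to what remains.

For an index set $C$, let $V_C$ be the largest $Q$-invariant subspace of vectors supported in $C$. Let $\Pi_C$ be the orthogonal projector onto $V_C^\perp$. It commutes with $Q$, and with $P_S$ whenever $S\supseteq C$. Let $\setE\subset(0,R]$ be the set of eigenvalues of all principal submatrices $Q_S$, so that $|\setE|\le n2^n$. Put
\[
\gamma=R^{-2n^2},\qquad \tau=1-\gamma/R,\qquad K=R^{C_1n^2},
\]
where $C_1$ is a sufficiently large absolute integer.

\begin{lemma}\label{lem:sep}
The following separation bounds hold.
\begin{enumerate}
\item Distinct elements of $\setE\cup\{0\}$ differ by at least $\gamma$.
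\item For $\lambda\in\setE$, the nonzero singular values of $(Q-\lambda I)P_C$ are at least $\gamma$.
\item If $z$ is integral and $\Pi_Cz\ne0$, then $\|\Pi_Cz\|\ge\gamma$.
\item Let $E$ be the projector onto an eigenspace of $Q_S$. If $w,z$ are integral and $w^TEz\ne0$, then $|w^TEz|\ge(R^n\|w\|\|z\|)^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product of the conjugates of a nonzero algebraic integer is a nonzero integer. So if its degree is at most $d$ and its conjugates have modulus at most $M\ge1$, its modulus is at least $M^{1-d}$. Each $\lambda\in\setE$ is an algebraic integer of degree at most $n$, with all conjugates in $\setE$. This gives part 1.

For part 2, the product of the nonzero eigenvalues of $P_C(Q-\lambda I)^2P_C$ is, up to sign, a coefficient of the characteristic polynomial. It lies in $\mathbb Z[\lambda]$, and its conjugates are at most $2^nR^{2n}\le R^{3n}$ in modulus. Each eigenvalue is at most $R^2$, so each nonzero one is at least $R^{-3n^2}\ge\gamma^2$.

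For part 3, some vector $(I-P_C)Q^iz=(I-P_C)Q^i\Pi_Cz$ with $i<n$ is integral and nonzero.

For part 4, let $\pi$ be the minimal polynomial of $Q_S$, and let $\lambda$ be the eigenvalue belonging to $E$. Then $\pi'(\lambda)w^TEz\in\mathbb Z[\lambda]$. Its conjugates are at most $R^{n-1}\|w\|\|z\|$ in modulus, and $|\pi'(\lambda)|\le R^{n-1}$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $s\ge1$, and suppose that $z_{t+1}=P_{S_s}Qz_t$ for $s\le t\le Ks$. Then $S_t$ is constant for $t>Ks$. Moreover, $x_t$ converges to a point $\bar x$, and $\|x_t-\bar x\|\le\tau^{t-Ks}$ for all $t$.
\end{lemma}

\begin{proof}
Put $S=S_s$ and $\tilde z_t=(P_SQ)^{t-s}z_s$. For any indices $a,b$, possibly equal,
\[
(Q\tilde z_t)_a\pm(Q\tilde z_t)_b=\sum_\lambda c_\lambda\lambda^{t-s},
\]
where $\lambda$ ranges over the eigenvalues of $Q_S$. By Lemma \ref{lem:sep}, each nonzero $|c_\lambda|$ lies between $R^{-O(n^2s)}$ and $R^{O(s)}$. The ratio of a smaller eigenvalue to a larger one is at most $\tau$. So for $t\ge Ks$ each sum is identically zero or has the sign of its leading term.

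Hence the selected set $S'$ of $Q\tilde z_t$ and its zero pattern are constant for $t\ge Ks$. The hypothesis at $t=Ks$ shows that $Q\tilde z_t$ vanishes on the symmetric difference of $S$ and $S'$. By induction, $z_t=\tilde z_t$ for all $t\ge s$.

The leading nonzero spectral component of $z_s$ has norm at least $R^{-O(n^2s)}$. Let $\bar x$ be its normalization. Then $\|x_t-\bar x\|\le R^{O(n^2s)}\tau^{t-s}\le\tau^{t-Ks}$ for $t\ge s$. For $t<s$ the right-hand side exceeds $2$.
\end{proof}

The next lemma is a quantitative form of the finite length argument of \cite{AB}, applied to the projected iterates. Put
\[
\delta=\frac{\gamma}{10nR},\qquad \xi=\frac{\delta^2\gamma^3}{100R^2}.
\]

\begin{lemma}\label{lem:windows}
Let $J$ be an interval of positive integers on which $C\subseteq S_t$ and $\Pi_Cz_t\ne0$. For $t\in J$ and $\lambda\in\setE$, put
\[
y_t=\frac{\Pi_Cz_t}{\|\Pi_Cz_t\|},\qquad \rho_t=y_t^TQy_t,\qquad J_\lambda=\{t\in J:|\rho_t-\lambda|\le\xi\}.
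\]
\begin{enumerate}
\item The sets $J_\lambda$ are disjoint intervals, and they cover all but at most $K$ elements of $J$. If $t,t+1\in J_\lambda$, then $\|\Pi_Cz_{t+1}\|/\|\Pi_Cz_t\|$ is within $\xi$ of $\lambda$.
\item If $S_t$ is not constant on $J_\lambda$, then $\lambda$ is an eigenvalue of $Q$, and some index outside $C$ belongs to $S_t$ for all $t\in J_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $y_t$ is supported in $S_t$. We have $P_{S_{t+1}}Qy_t=\mu_ty_{t+1}$, where $\mu_t=\|\Pi_Cz_{t+1}\|/\|\Pi_Cz_t\|$. Outside $C$, the vector $Qy_t$ is a positive multiple of $Qz_t$. Put $\phi_t=\|P_{S_t}Qy_t-\rho_ty_t\|$. The choice of $S_{t+1}$ gives
\[
\mu_t^2\ge\|P_{S_t}Qy_t\|^2=\rho_t^2+\phi_t^2.
\]
By Cauchy-Schwarz, $\mu_t^2=(y_{t+1}^TQy_t)^2\le\rho_t\rho_{t+1}$. So $\rho_t\le\mu_t\le\rho_{t+1}$. The increment $\Delta_t=\rho_{t+1}-\rho_t$ equals $2(\mu_t-\rho_t)+(y_{t+1}-y_t)^TQ(y_{t+1}-y_t)$. Therefore
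\begin{equation}\label{eq:descent}
\Delta_t\ge\phi_t^2/R,\qquad \Delta_t\ge\gamma\|y_{t+1}-y_t\|^2,\qquad \phi_{t+1}\le R\|y_{t+1}-y_t\|.
\end{equation}
The last inequality holds because $\phi_{t+1}\le\|P_{S_{t+1}}Qy_{t+1}-\mu_ty_{t+1}\|$.

Suppose that $\rho_t$ lies between consecutive elements $a<b$ of $\setE$. The matrix $(Q_{S_t}-aI)(Q_{S_t}-bI)$ is positive semidefinite. This gives Temple's inequality $\phi_t^2\ge(\rho_t-a)(b-\rho_t)$; see \cite{Par}. Hence
\begin{equation}\label{eq:KL}
\phi_t^2\ge\tfrac\gamma2\dist(\rho_t,\setE).
\end{equation}
Outside the sets $J_\lambda$ we obtain $\Delta_t\ge\gamma\xi/(2R)$. Since $0<\rho_t\le R$, part 1 follows.

By \eqref{eq:descent}, $\|y_{t+1}-y_t\|\max(\phi_t,\phi_{t+1})\le(R/\gamma)\Delta_t$. For a step within $J_\lambda$ that does not cross $\lambda$, \eqref{eq:KL} then gives
\[
\|y_{t+1}-y_t\|\le\frac R\gamma\int_{\rho_t}^{\rho_{t+1}}\Big(\frac{\gamma|\rho-\lambda|}{2}\Big)^{-1/2}d\rho.
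\]
At most one step crosses $\lambda$, and its length is at most $\sqrt{2\xi/\gamma}$. So the total length of the steps within $J_\lambda$ is at most $8R\gamma^{-3/2}\sqrt\xi\le\delta$.

Now let $t,t+1\in J_\lambda$ and $i\in S_{t+1}\setminus S_t$. Since $(y_t)_i=0$, we have $|(Qy_t)_i|=\mu_t|(y_{t+1})_i|\le R\delta$. The entries of $Qy_t$ outside $S_{t+1}$ are no larger in absolute value. Thus
\[
\|(Q-\lambda I)y_t\|\le\sqrt nR\delta+R\delta+\xi<\gamma/2.
\]
By part 1 of Lemma \ref{lem:sep}, $\lambda$ is an eigenvalue of $Q$. The vector $P_Cy_t$ is orthogonal to $V_C$, so part 2 of that lemma gives
\[
\gamma\|P_Cy_t\|\le\|(Q-\lambda I)P_Cy_t\|\le\gamma/2+R\|y_t-P_Cy_t\|.
\]
Hence $\|y_t-P_Cy_t\|\ge\gamma/(4R)$. Some entry of $y_t$ outside $C$ therefore exceeds $\delta$ in absolute value. By the length bound, it is nonzero throughout $J_\lambda$.
\end{proof}

\begin{theorem}[Explicit convergence rate of GFW]\label{thm:upper}
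Under the assumptions of this section, there is $T\le(nH)^{O(n^38^n)}$ such that $S_t$ is constant for $t>T$ and
\[
\|x_t-\bar x\|\le\tau^{t-T}\quad\text{for all }t,\qquad\text{where }\tau=1-(nH)^{-2n^2-1}.
\]
\end{theorem}

\begin{proof}
Let $T^*=\sup\{t\ge1:S_{t+1}\ne S_t\}$, with $T^*=0$ if there is no such $t$. We consider finite integer intervals $J=[s,s']\subseteq[1,T^*]$. Call $J$ \emph{short} if $s'\le Ks$. An interval with at most $K$ elements is short. By Lemma \ref{lem:linear}, so is an interval on which every step is multiplication by $P_{S_s}Q$.

Let $\nu_1<\dots<\nu_p$ be the distinct eigenvalues of $Q$. Say that $J$ has \emph{type} $(c,j)$ if there is a set $C$ of size $k-c$ such that
\[
C\subseteq S_t\quad\text{and}\quad\|\Pi_Cz_t\|\le\|z_s\|(\nu_j+\xi)^{t-s}\qquad\text{for all }t\in J.
\]
Put $M=2|\setE|+1$. We prove by induction on $c$ that such an interval splits into at most $M\binom{c+j}{c}$ short intervals.

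If $c=0$, then $S_t$ is constant on $J$. If $\Pi_Cz_s=0$, then $z_t$ remains in $V_C$ and $z_{t+1}=Qz_t=P_{S_s}Qz_t$. In both cases $J$ is short. Otherwise $\Pi_Cz_t\ne0$ throughout $J$, because $\mu_t\ge\rho_t>0$ in the proof of Lemma \ref{lem:windows}. That lemma splits $J$ into the intervals $J_\lambda$ and at most $|\setE|+1$ short intervals.

If $S_t$ is constant on $J_\lambda=[s_1,s_2]$, then $J_\lambda$ is short. Otherwise $\lambda=\nu_i$ for some $i$, and there are two cases.
\begin{itemize}
\item If $i\le j$, add the index from Lemma \ref{lem:windows} to $C$. This does not increase $\|\Pi_Cz_t\|$, so $J_\lambda$ has type $(c-1,i)$.
\item If $i>j$, then part 3 of Lemma \ref{lem:sep} gives
\[
\gamma(\nu_i-\xi)^{s_2-s_1}\le\|\Pi_Cz_{s_2}\|\le R^{s_1+1}(\nu_j+\xi)^{s_2-s_1}.
\]
Since $(\nu_i-\xi)/(\nu_j+\xi)\ge1+\gamma/(2R)$, the interval $J_\lambda$ is short.
\end{itemize}
The number of short intervals is therefore at most
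\[
M+\sum_{i=1}^jM\binom{c-1+i}{c-1}=M\binom{c+j}{c}.
\]

Every finite interval $[1,s']\subseteq[1,T^*]$ has type $(k,p)$, with $C=\emptyset$. It splits into at most $M4^n\le3n8^n$ short intervals, so $s'<(2K)^{3n8^n}$. Hence $T^*$ satisfies the same bound. Now apply Lemma \ref{lem:linear} with $s=T^*+1$, and put $T=Ks$.
\end{proof}

Theorem \ref{thm:upper} gives \eqref{eq:rate} with $\omega=\tau^{-T}$. Conversely, take any constant shift in Theorem \ref{thm:lower}. Then $\|x_t-\bar x\|\ge1$ at $t=2^{2^{m-2}}$, so every valid pair $(\omega,\tau)$ has $\ln\omega/\ln(1/\tau)\ge2^{2^{m-2}}$. For data of polynomial bit length, the best possible worst-case bound is therefore
\[
\frac{\ln\omega}{\ln(1/\tau)}=2^{2^{\Theta(n)}}.
\]

\section{Conclusion}

For sparse PCA with rational data and a constant shift, the constants in the linear rate of GFW can be made explicit. They allow a doubly exponential delay before the rate takes effect. Such a delay occurs on a matrix with condition number below $3$ and a constant gap below its top eigenvalue, and no schedule of nonnegative shifts avoids it.

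The example uses exact arithmetic, exact sparse eigenvectors and specially chosen starting points. It makes no claim about random data or random initialization. It also remains open whether the number of support changes, as opposed to the time of the last change, is bounded by a function of $n$ alone.

\end{document}
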